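# Quasi-Polynomially Many Precomputed Samples Determine Stable Mean-Aggregation Simplicial Networks of Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplicial neural network of depth $T$ alternates $T$ aggregations with $T$ nonlinear maps, and evaluating it by neighbor sampling reads exponentially many simplices. Precomputation models avoid this by aggregating first and transforming afterwards. We ask how much of the alternation is needed. We consider mean-aggregation networks of width $w$ whose messages lie in the Euclidean unit ball and whose layerwise Lipschitz bounds, each at least one, have product $\Lambda$. We prove that the output at any simplex is determined, to root-mean-square error $\varepsilon$, by $\exp(O(w^4\log^{14}(wT\Lambda/\varepsilon)))$ sampled neighbors. The sample does not depend on the weights, and its size does not depend on the complex. For fixed width and polynomially bounded $\Lambda$, it is quasi-polynomial in both depth and inverse accuracy. For finitely many feature values, it follows that $O(w^4\log^{13}(wT\Lambda/\varepsilon))$ stages of gated linear precomputation approximate the network on all complexes. We also show that $\Omega(\min\{T,\log(T\Lambda/\varepsilon)\})$ such stages are necessary already at width two, for $\varepsilon\le1/8$. The upper bounds are information-theoretic: we prove that a readout exists, but do not bound its running time.

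## 1 Introduction

Graph neural networks and simplicial neural networks (SNNs) compute embeddings by repeatedly aggregating features from neighbors (Hamilton et al., 2017; Bodnar et al., 2021). Each aggregation acts on the output of a learned nonlinear map, so it cannot be carried out before training. Subsampling the neighborhoods removes the dependence on the size of the input. However, $b\ge2$ neighbors per layer still lead to $b^T$ simplices per output. This is known as *neighbor explosion*.

The simplicial-aware neural network (SaNN) of Gurugubelli & Chepuri (2024) moves all aggregation into preprocessing. Its aim is to keep the power of message passing at a training cost independent of the size and density of the complex. Its analysis assumes injective aggregation and concerns isomorphism testing. This leaves two quantitative questions open:

1. How much information must be precomputed at a simplex to reproduce a deep network?
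2. If one stage of aggregating and then transforming is not enough, how many stages are?

The obvious answers are an amount exponential in $T$, and $T$ stages. Truncating the network helps when its layers are uniformly strict contractions. It does not help when they are merely non-expansive, because then every layer can matter. We show that at fixed width the obvious answers are nevertheless far too large.

**Contributions:** We consider mean-aggregation networks with unit-bounded messages, depth $T$, width $w$, and Euclidean gain $\Lambda$, as defined in Section 2.

- We give a weight-independent sampling scheme that reads $\exp(O(w^4\log^{14}(wT\Lambda/\varepsilon)))$ neighbors and determines the output to error $\varepsilon$ (Theorem 4.1). It needs no smoothness, monotonicity, or mixing assumption. The readout is not explicit.
- For finitely many feature values, we show that $O(w^4\log^{13}(wT\Lambda/\varepsilon))$ parameter-free stages of gated linear precomputation, followed by a linear readout, approximate the network on every complex (Theorem 4.2).
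- We prove a lower bound of order $\min\{T,\log(T\Lambda/\varepsilon)\}$ stages for width two and $\varepsilon\le1/8$ (Theorem 4.3). For non-expansive networks of any fixed width $w\ge2$, the number of stages needed is therefore $(\log(T/\varepsilon))^{\Theta(1)}$ whenever $\log(1/\varepsilon)\le T$.

**Related Works:** SaNN extends graph models with precomputed features (Wu et al., 2019; Rossi et al., 2020). Chen et al. (2020) separate such one-stage models from message passing. Rubio-Madrigal & Burkholz (2026) and Mathys et al. (2026) study fixed aggregations and linearized propagation, respectively. Černý (2025) characterizes the counts of walks colored by a bounded number of refinement rounds. Our stages iterate statistics of colored walks. They are a finite version of the rank hierarchy of adapted distributions of Hoover & Keisler (1984), and our results give rates of convergence for that hierarchy.

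A mean-aggregation network is a repeatedly nested expectation. Nested Monte Carlo (Rainforth et al., 2018) and its multilevel refinements (Syed & Wang, 2023; Şen et al., 2026) branch at every level, so their cost is exponential in depth. Beck et al. (2020) obtain polynomial cost for recursions of Euler-scheme type. The closest result on limited nesting is due to Chen & Goldberg (2018). For optimal stopping, a particular non-expansive recursion of width one, they use $O(1/\varepsilon)$ levels of nesting and $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ samples. Their algorithm is explicit. Our bounds cover all non-expansive recursions of fixed width, and the nesting is polylogarithmic in $T/\varepsilon$.

The proof borrows several tools:

- subtraction of an approximate martingale (Rogers, 2002);
- the conservation law for directed information (Massey & Massey, 2005);
- chaining (Dudley, 1967);
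- sample compression by boosting (Freund, 1995; Moran & Yehudayoff, 2016);
- the halving algorithm (Littlestone, 1988).

## 2 Background

**Simplicial Complex:** An input is a finite simplicial complex with a feature $x(\sigma)$ on each simplex. The feature may include the order of the simplex. Each simplex has five neighborhoods: itself, and its upper, lower, boundary, and co-boundary neighbors.

Fix a probability vector $(p_a)$ on these five types. A *step* from $\sigma$ draws a type $a$ and then a uniformly random neighbor $\tau$ of that type. Its *label* $\xi$ records $a$, the relative orientation, $x(\sigma)$, and $x(\tau)$. If the neighborhood is empty, then $\tau=\sigma$ and the label records this fact.

**Simplicial Neural Networks:** Let $|\cdot|$ be the Euclidean norm and $\mathbb B$ the closed unit ball of $\mathbb R^w$. A *network* of depth $T$ and width $w$ consists of message maps $\psi_i(\xi,\cdot):\mathbb B\to\mathbb B$ for $i=1,\dots,T$. It computes

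$$h^{(0)}=0,\qquad h^{(i)}(\sigma)=\mathbb E\,\psi_i\big(\xi,h^{(i-1)}(\tau)\big),\tag{1}$$

where $(\xi,\tau)$ is a step from $\sigma$. The dependence on $\xi$ is arbitrary.

The network has *gain* at most $\Lambda$ if each $\psi_i(\xi,\cdot)$ is $L_i$-Lipschitz, with $L_i\ge1$ and $L_1\cdots L_T\le\Lambda$. It is *non-expansive* if $\Lambda=1$. We call a family of networks *stable* if $\Lambda$ is polynomial in $T$.

## 3 The Proposed Model

**Precomputing Sampled Features:** Fix an integer $K$. For $r\ge1$, we define branches and trees of rank $r$ recursively. Those of length zero are empty.

- A rank-$r$ *branch* of length $i$ from $\sigma$ is a step $(\xi,\tau)$ followed by a rank-$r$ tree of length $i-1$ at $\tau$.
- A rank-$r$ *tree* of length $i$ at $\sigma$ consists of one *main* branch of rank $r$ and, for each $1\le s<r$, $K$ *side* branches of rank $s$. These branches are independent, start at $\sigma$, and have length $i$.

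Thus a rank-one tree is a random walk, and a rank-$r$ tree is a random walk with branches of lower rank attached. The precomputed feature $\mathcal T_R(\sigma)$ is the array of labels of a rank-$R$ tree of length $T$ at $\sigma$. The prediction is $f(\mathcal T_R(\sigma))$ for a readout $f$.

**Precomputing Exact Features:** Suppose that the set of labels is finite. Let $\mathbf P_\xi[\sigma,\tau]$ be the probability that a step from $\sigma$, given the type recorded in $\xi$, yields $(\xi,\tau)$.

A *stage* receives scalar features $f_1,\dots,f_d$ on the simplices and forms the *gates* $\mathbf D_j=\operatorname{diag}(f_j)$ and $\mathbf D_0=\mathbf I$. It computes all vectors

$$\mathbf D_{j_0}\mathbf P_{\xi_1}\mathbf D_{j_1}\cdots\mathbf P_{\xi_m}\mathbf D_{j_m}\mathbf 1\tag{2}$$

up to a fixed length $m$. It then applies one continuous map to the resulting feature vector of every simplex. An *$R$-stage model* composes $R$ stages, starting with $d=0$.

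As in SaNN, a stage finishes all its aggregations before it transforms anything. Unlike SaNN, it may multiply by the gates between aggregations.

**Computational Complexity:** The number $b_r$ of steps in a rank-$r$ tree of length $T$ satisfies $b_r\le T(1+K\sum_{s<r}b_s)$. Hence

$$b_R\le(1+TK)^R,\tag{3}$$

whatever the size and density of the complex. For exact features we count only stages, and their dimension can be very large.

## 4 Theoretical Characterization

All implied constants are absolute.

**Theorem 4.1.** *Let $w,T,\Lambda\ge1$ and $0<\varepsilon\le1/2$. There are*

$$R=O\big(w^4\log^{13}(wT\Lambda/\varepsilon)\big)\quad\text{and}\quad K=(wT\Lambda/\varepsilon)^{O(1)}$$

*with the following property. Every network (1) of width $w$, depth $T$, and gain at most $\Lambda$ has a readout $f$ such that*

$$\mathbb E\,\big|f(\mathcal T_R(\sigma))-h^{(T)}(\sigma)\big|^2\le\varepsilon^2$$

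*for every input and every simplex $\sigma$. The sample has $\exp(O(w^4\log^{14}(wT\Lambda/\varepsilon)))$ steps.*

The proof is in Appendices A–C. It follows the true embeddings along the main walk. We measure what the sample misses by the number of hints that an observer of the sample needs in order to track these embeddings. The argument has three parts.

1. If few hints suffice, then a moderate increase in rank explains almost all the random fluctuation of the messages.
2. In that case, any two runs with the same labels rarely move apart, however they are coupled.
3. Boosting and halving turn this property into a tracker that needs only half as many hints.

Repeating the cycle logarithmically many times proves the theorem.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that the input features take values in a fixed finite set. Then an $R$-stage model is within $\varepsilon$ of $h^{(T)}$ at every simplex of every input. Its maps are polynomial, and only its final linear readout depends on the message maps.*

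The next theorem, proved in Appendix D, shows that the number of stages must grow with the depth, even at fixed width and accuracy.

**Theorem 4.3.** *Let $\Lambda\ge1$, $0<\varepsilon\le1/8$, and $1\le R\le\min\{T/3,\ \tfrac19\log_2(T\Lambda/\varepsilon)\}$. There is a network of width two, depth $T$, and gain at most $\Lambda$ that no $R$-stage model approximates within $\varepsilon$ on all graphs with features in $\{-1,0,1\}$.*

### 4.1 An Example Architecture

Consider the SNN layer

$$\mathbf H^{(i)}=\phi\Big(\sum_a\bar{\mathbf A}_a\mathbf H^{(i-1)}\mathbf W^{(i)}_a\Big),$$

where $\bar{\mathbf A}_a$ takes the possibly signed mean over neighbors of type $a$, and $\phi$ is 1-Lipschitz. Its pre-activations satisfy (1) with $\psi_i(\xi,y)=\pm\phi(y)\mathbf W_a^{(i)}/p_a$. In the first layer, $x(\tau)$ replaces $\phi(y)$. We may therefore take

$$L_i=\max\Big\{1,\ \max_a\|\mathbf W_a^{(i)}\|_{\rm op}/p_a\Big\}.$$

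If the messages are bounded by $\rho\ge1$, we divide them by $\rho$, compose the maps with the projection onto $\mathbb B$, and replace $\varepsilon$ by $\varepsilon/\rho$.

### 4.2 Scope of the Results

The sample remains quasi-polynomial when $w$ and $\log\Lambda$ are polylogarithmic in $T$. The bounds give nothing when the gain is exponential in $T$, as it typically is with unnormalized sums or concatenated neighborhoods. The exponents are not optimized, and the results are asymptotic.

## 5 Conclusions

For stable mean-aggregation networks of fixed width, the exponentially large sampled neighborhood is almost entirely redundant. A quasi-polynomial sample, drawn before the weights are known, determines the output. Polylogarithmically many alternations between aggregation and transformation suffice, and logarithmically many can be necessary. It remains open whether the readout can be computed efficiently for general $w$, and whether the dependence of $R$ on $w$ can be made polylogarithmic.

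## A Setting for the Upper Bounds

**Reduction to gain one.** Put $\Lambda_i=L_1\cdots L_i$, and let $\pi$ be the projection onto $\mathbb B$. The maps $y\mapsto\psi_i(\xi,\pi(\Lambda_{i-1}y))/\Lambda_i$ are non-expansive and compute $h^{(i)}/\Lambda_i$. Replacing $\varepsilon$ by $\varepsilon/\Lambda$, we may assume $\Lambda=1$.

**The experiment.** Fix an input and a random simplex $\sigma_0$ with an arbitrary law. Draw a rank-$R$ tree of length $T$ at $\sigma_0$. Let $\sigma_0,\dots,\sigma_T$ be its main walk, with labels $\xi_1,\dots,\xi_T$.

For $r\le R$, let $G^r_t$ consist of $\xi_1,\dots,\xi_t$ and the labels of the side branches of rank less than $r$ attached at times $0,\dots,t$. Put $F_t=(\sigma_{\le t},G^R_t)$. These variables take finitely many values, and we identify them with the $\sigma$-algebras that they generate.

Write $G^r_T=(G^r_t,Z^r_t)$. The continuation $Z^r_t$ is the label array of a rank-$r$ branch from $\sigma_t$. Given $\sigma_t$, everything after time $t$ is independent of $F_t$. The construction also gives the following exchange property, with $F_{-1}$ trivial.

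> **(E)** Let $r<R$. Given $F_{t-1}$, $\sigma_t$, and $G^r_t$, the continuation $Z^r_t$ and the $K$ rank-$r$ side branches at time $t$ are i.i.d. Their law depends only on $\sigma_t$.

Define

$$U_t=h^{(T-t)}(\sigma_t),\qquad M_{t+1}=\psi_{T-t}(\xi_{t+1},U_{t+1})-U_t.$$

Then $U_T=0$ and $\mathbb E[M_{t+1}\mid F_t]=0$. For random vectors, write $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$. Set

$$V_{r,t}=\|U_t-\mathbb E[U_t\mid G^r_t]\|^2,\qquad m_{r,t}=\|M_{t+1}-\mathbb E[M_{t+1}\mid G^r_{t+1}]\|,\qquad S_r=\sum_{t<T}m_{r,t}^2.$$

These quantities do not increase with $r$, and $S_1\le T$. Our goal is to prove $V_{R,0}\le\varepsilon^2$.

**Parameters.** Let

$$\ell=\lceil C\log_2(wT/\varepsilon)\rceil,\qquad \delta=2^{-\ell},\qquad K=\delta^{-4},\qquad \eta=\frac{c}{w^3\ell^9}.$$

We first choose $c$ small, and then $C$ so large that $\ell T\delta^2/(\eta\varepsilon^2)$ is below any required absolute constant. Implied constants in Appendix B do not depend on $c$ or $C$.

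A *scale* is a number $D\in\{\delta,2\delta,4\delta,\dots,1\}$. Fix a $\delta$-net $\mathcal N$ of $\mathbb B$ with $\log|\mathcal N|=O(w\ell)$. Entropies are in nats.

**Trackers.** A *rank-$r$ tracker with tolerance $D$* consists of hints $A_t\in\mathcal N\cup\{\emptyset\}$ and estimates $\hat U_t$, for $t<T$, such that:

- $A_t$ is a function of $(\sigma_{\le t},G^r_t)$;
- $\hat U_t$ is a function of $(A_{\le t},G^r_t)$;
- $|\hat U_t-U_t|\le D$ always.

Its *cost* is the expected number of nonempty hints.

Rank $r$ is *$\Gamma$-good* if $S_r\le\Gamma$ and every scale $D$ has a rank-$r$ tracker with tolerance $D$ and cost at most $\Gamma/D^2$. Giving a hint at every time shows that rank one is $T$-good.

We repeatedly use one elementary fact. If more than half of a weighted family of points lies within $\rho$ of $u$, and more than half lies within $\rho$ of $v$, then $|u-v|\le2\rho$.

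## B Halving the Number of Hints

Throughout this appendix, rank $r$ is $\Gamma$-good with $\Gamma\ge\varepsilon^2$, and all ranks that occur are at most $R$. In particular, $T\delta^2\le\eta\Gamma$.

Fix the corresponding trackers $(A^D,\hat U^D)$, taking $\hat U^1=0$. For $D\ge2\delta$, put $C^D_t=(A^D_t,A^{D/2}_t)$. A hint that is nonempty with probability $q$ has entropy at most

$$q\log|\mathcal N|+q\log(e/q)\le q\big(\log|\mathcal N|+\log\delta^{-2}\big)+\delta^2.$$

Therefore

$$\sum_tH(C^D_t)=O(w\ell\,\Gamma/D^2).\tag{4}$$

For any finite filtration $(\mathcal H_t)$ and any variables $C_0,\dots,C_{T-1}$, we have

$$\sum_{t<T}I(C_{\le t};\mathcal H_{t+1}\mid\mathcal H_t)=\sum_{t<T}H(C_t\mid C_{<t},\mathcal H_t)-H(C_{<T}\mid\mathcal H_T).\tag{5}$$

To see this, expand $H(C_{<T},\mathcal H_T)$ in the order $\mathcal H_0,C_0,\mathcal H_1,C_1,\dots$ and subtract the expansion of $H(\mathcal H_T)$.

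The first lemma bounds how much the next observation reveals about the current embedding. Define

$$\zeta_{s,t}=\mathbb E[U_t\mid G^s_{t+1}]-\mathbb E[U_t\mid G^s_t],\qquad Q_s=\sum_{t<T}\|\zeta_{s,t}\|^2.$$

**Lemma B.1.** *If $r+n<R$, then $\sum_{s=r+1}^{r+n}Q_s=O(w\ell^3\Gamma+n\ell T\delta^2)$.*

*Proof.* Fix $D\ge2\delta$ and write $C_t=C^D_t$. For $s\ge r$, let

$$H_s=\sum_tH(C_t\mid C_{<t},G^s_t),\qquad J^D_s=\sum_tI(C_{\le t};G^s_{t+1}\mid G^s_t).$$

The variable $G^{s+1}_t$ contains a rank-$s$ side branch attached at time $t$. By (E), this branch has the same joint law with $(C_{\le t},G^s_t)$ as $Z^s_t$ has. Hence

$$H(C_t\mid C_{<t},G^{s+1}_t)\le H(C_t\mid C_{<t},G^s_T).$$

Summing over $t$ and using (5) gives $H_{s+1}\le H_s-J^D_s$. By (4), $\sum_{s\ge r}J^D_s=O(w\ell\,\Gamma/D^2)$.

Now decompose

$$U_t=\sum_{D\ge2\delta}(\hat U^{D/2}_t-\hat U^D_t)+(U_t-\hat U^\delta_t).$$

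The term of scale $D$ has norm at most $2D$ and is a function of $(C^D_{\le t},G^s_t)$. By Pinsker's inequality, its contribution to $\zeta_{s,t}$ has squared $L^2$ norm at most $8D^2I(C^D_{\le t};G^s_{t+1}\mid G^s_t)$. The last term contributes at most $\delta^2$. There are $\ell+1$ terms, so

$$Q_s\le(\ell+1)\Big(8\sum_DD^2J^D_s+T\delta^2\Big).$$

Summing over $s$ proves the lemma. □

**Lemma B.2.** *For $s<R$ there is a decomposition $M_{t+1}=N^s_{t+1}+\hat M^s_{t+1}$ into $F$-martingale differences such that $\|N^s_{t+1}\|\le m_{s,t}$, and $\hat M^s_{t+1}$ is within $2\delta^2$ in $L^2$ of a function of $G^{s+1}_{t+1}$.*

*Proof.* Let $g=\mathbb E[M_{t+1}\mid G^s_{t+1}]$ and $\hat M^s_{t+1}=g-\mathbb E[g\mid F_t]$. Then $N^s_{t+1}$ is $M_{t+1}-g$ minus its conditional mean given $F_t$. This gives the first bound.

Regard $g$ as a function of $(G^s_t,Z^s_t)$, with $|g|\le2$. Substitute each of the $K$ rank-$s$ side branches at time $t$ for $Z^s_t$, and average the results. The average is a function of $G^{s+1}_t$. By (E), it is within $2/\sqrt K=2\delta^2$ of $\mathbb E[g\mid F_t]$ in $L^2$. □

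**Lemma B.3.** *For some $n=O(w\ell^3/\eta)$, the rank $s=r+n$ satisfies $V_{s,0}+S_s\le\eta\Gamma$.*

*Proof.* Fix any $s>r$ and $t<T$. Write $\Pi=\mathbb E[\,\cdot\mid G^s_{t+1}]$, $U=U_t$, $M=M_{t+1}$, and $\zeta=\zeta_{s,t}$.

The vector $\psi_{T-t}(\xi_{t+1},\Pi U_{t+1})$ is a function of $G^s_{t+1}$. Non-expansiveness therefore gives

$$\|(1-\Pi)(U+M)\|^2\le V_{s,t+1}.$$

We have $V_{s,t}=\|(1-\Pi)U\|^2+\|\zeta\|^2$. Since $M$ is orthogonal to all functions of $F_t$, we also have $\langle(1-\Pi)U,M\rangle=-\langle\zeta,M\rangle$. Expanding the square yields

$$V_{s,t}+m_{s,t}^2\le V_{s,t+1}+\|\zeta\|^2+2\langle\zeta,M\rangle.$$

Split $M=N+\hat M$ by Lemma B.2 at rank $s-1$. Then $2\langle\zeta,N\rangle\le2\|\zeta\|^2+\frac12m_{s-1,t}^2$. Since $\hat M$ is also orthogonal to functions of $F_t$,

$$\langle\zeta,\hat M\rangle=\langle\Pi U-U,\hat M-\Pi\hat M\rangle\le2\delta^2.$$

Summing over $t$, with $V_{s,T}=0$, gives

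$$V_{s,0}+S_s\le3Q_s+\tfrac12S_{s-1}+4T\delta^2.$$

Sum this over $s=r+1,\dots,r+n$. By Lemma B.1, the bound $S_r\le\Gamma$, and monotonicity in $s$,

$$V_{r+n,0}+S_{r+n}=O(w\ell^3\Gamma/n+\ell T\delta^2).$$

The choices of $n$ and $\ell$ make the right side at most $\eta\Gamma$. □

Fix this rank $s$. A *twin* is a second copy of the experiment, coupled to the first in any way that makes the two values of $G^{s+1}_T$ equal. We mark its variables with primes and put $e_t=U_t-U'_t$.

A *$D$-crossing* is an interval $[a,b)$ with $|e_a|>2D$ and $|e_b|\le D$. Let $X_D$ be the largest number of disjoint $D$-crossings.

**Lemma B.4.** *For every twin and every scale $D\ge2\delta$, we have $\mathbb EX_D\le u_D$, where $u_D=O(\sqrt{w\ell^3\eta}\;\Gamma/D^2)$ does not depend on the twin.*

*Proof.* Shortening the crossings, we may assume that $|e_t|\le2D$ for $a<t\le b$. The labels of the two walks agree, so

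$$|e_t+M_{t+1}-M'_{t+1}|\le|e_{t+1}|,\qquad\text{and hence}\qquad|e_t|^2-|e_{t+1}|^2\le-2e_t\cdot(M_{t+1}-M'_{t+1}).\tag{6}$$

Apply Lemma B.2 at rank $s$ to both copies. It gives $M_t-M'_t=N_t-N'_t+\rho_t$, where $\|\rho_t\|\le4\delta^2$ and $\sum_t\|N_t\|^2=\sum_t\|N'_t\|^2\le\eta\Gamma$. Thus the expected number of times with $|M_t-M'_t|>D$ is $O(\eta\Gamma/D^2)$.

Discard the crossings for which $a+1$ is such a time. On each remaining crossing, (6) gives $|e_t|\le3D$ throughout. Let $\kappa$ be the projection onto the ball of radius $3D$. Summing (6) over the crossing gives

$$3D^2\le2\Big|\sum_{t=a}^{b-1}\kappa(e_t)\cdot N_{t+1}\Big|+2\Big|\sum_{t=a}^{b-1}\kappa(e_t)\cdot N'_{t+1}\Big|+6D\sum_{t=a}^{b-1}|\rho_{t+1}|.$$

One of the three terms is at least $D^2$. The last term accounts for $O(T\delta^2/D^2)$ crossings in expectation. By symmetry, it remains to count disjoint intervals on which

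$$\Big|\sum_t\kappa(e_t)\cdot N_{t+1}\Big|\ge D^2/2.\tag{7}$$

*Chaining.* The twin may carry information about $N_{t+1}$, so the sum in (7) need not be a martingale. We control this information using the trackers of the twin. For scales $2\delta\le d<D$, put

$$z^D_t=\kappa(U_t-\hat U'^{\,D/2}_t),\qquad z^d_t=\kappa(U_t-\hat U'^{\,d/2}_t)-\kappa(U_t-\hat U'^{\,d}_t).$$

Then $|z^d_t|\le3d$ for all $d\le D$, and $|\kappa(e_t)-\sum_dz^d_t|\le\delta$. Over all times, this remainder contributes at most $\delta\sqrt{T\eta\Gamma}\le\eta\Gamma$ in expected absolute value.

The two copies share $G^r_t$. Hence $z^d_t$ is a function of $\mathcal H^d_t=(F_t,C'^{\,d}_{\le t})$. Split $z^d_t\cdot N_{t+1}$ into its conditional mean $\beta^d_t$ given $\mathcal H^d_t$ and an $\mathcal H^d$-martingale difference.

*Drift.* For two laws $p,q$, Cauchy–Schwarz and the inequality $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ give

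$$|\mathbb E_pN-\mathbb E_qN|\le\sqrt{2\big(\mathbb E_p|N|^2+\mathbb E_q|N|^2\big)\,\mathrm{KL}(p\|q)}.$$

Apply this to the conditional laws of $F_{t+1}$ given $\mathcal H^d_t$ and given $F_t$. Under the latter, $N_{t+1}$ has mean zero. Taking expectations, we obtain

$$\mathbb E|\beta^d_t|\le6d\,\|N_{t+1}\|\sqrt{I(C'^{\,d}_{\le t};F_{t+1}\mid F_t)}.$$

By (5) and (4), these informations sum over $t$ to $O(w\ell\,\Gamma/d^2)$, whatever the coupling. Therefore

$$\sum_d\sum_t\mathbb E|\beta^d_t|=O(\ell\sqrt{w\ell\eta}\;\Gamma).$$

In expectation, the absolute drifts and remainders thus add up to $D^2/4$ on only $O(\sqrt{w\ell^3\eta}\;\Gamma/D^2)$ disjoint intervals.

*Martingales.* On every other interval satisfying (7), one of the at most $\ell$ martingales moves by at least $x=D^2/(4\ell)$. Consider a martingale of total variance $v$, and stop it successively whenever it has moved by at least $x/2$ since the previous stop. Each interval on which it moves by $x$ contains a stop, and the expected number of stops is at most $4v/x^2$.

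At scale $d$ we have $v\le9d^2\eta\Gamma$. Summing over $d\le D$ gives $O(\ell^2\eta\Gamma/D^2)$ intervals. This is within the stated bound because $\eta\le1/\ell$. □

We next convert the crossing bound into a short description of the trajectory $(U_t)$.

**Lemma B.5.** *For each scale $D\ge2\delta$ there is a list $B$, determined by the experiment, with the following properties. Its entries come from an alphabet of size $e^{O(w\ell)}$, and $\mathbb E|B|=O(\ell^2u_D)$. A function of $(G^{s+1}_T,B)$ gives every $U_t$ within $4D$.*

*Proof.* Give each time $t<T$ weight one, and perform $J=\lceil6\log_2(2T)\rceil$ rounds.

In one round, do the following for each $m=1,2,4,\dots$, up to the first power of two that is at least $4T$.

1. For $j=1,\dots,m-1$, take the first time $t$ at which the cumulative weight reaches a fraction $j/m$ of the total. Record $t$ and the net point nearest to $U_t$. This gives a list $B_m$ of exactly $m-1$ entries, possibly with repetitions.
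2. Using a fresh seed, draw a copy of the experiment from its conditional law given $(G^{s+1}_T,B_m)$.

The copy is a twin, and it is a function of $G^{s+1}_T$, $B_m$, and the seed. It satisfies $|e_t|\le2\delta\le D$ at the listed times and at time $T$.

Call a time *wrong* if $|e_t|>2D$. Each maximal run of unlisted times has at most a fraction $1/m$ of the weight. Distinct runs that contain wrong times give disjoint crossings. So the wrong times have at most a fraction $X_D/m$ of the weight.

Say that $m$ *fails* if their fraction exceeds $1/4$. By Lemma B.4, this has probability at most $4u_D/m$. The largest $m$ never fails, since $X_D\le T$.

Keep the list and the twin of the least $m$ that does not fail, and double the weights of its wrong times. The kept list has length $m-1$, which is at most the sum of the failing values. Its expected length is therefore $O(\ell u_D)$.

The total weight grows by a factor of at most $5/4$ per round, and $T(5/4)^J<2^{J/2}$. Hence each time is wrong in fewer than half of the rounds.

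Let $B$ concatenate the kept lists, with each entry tagged by its round. Given the seeds, a decoder recovers each $m$ by counting entries, and then recovers the $J$ twins. At time $t$ it outputs a point within $2D$ of more than half of their values. Such a point exists and is within $4D$ of $U_t$. Finally, fix the seeds so that the expected length of $B$ is at most its average over the seeds. □

This decoder uses future labels, and $B$ depends on the whole walk. One more rank removes both dependencies.

**Lemma B.6.** *For each scale $D\ge2\delta$ there is a rank-$(s+2)$ tracker with tolerance $48D$ and cost $O(w\ell^3u_D+T\delta^2)$.*

*Proof.* Put $\Delta=4D$, and let $\alpha$ be the alphabet size in Lemma B.5. Give each finite list $b$ the weight $(4\alpha)^{-|b|}$. The total weight is $4/3$. For a value $g$ of $G^{s+1}_T$, let $y^{g,b}$ be the decoded trajectory, defined arbitrarily for pairs $(g,b)$ that do not occur.

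Every nonempty hint will be the net point nearest to $U_t$. Given $g$ and $A_{<t}$, call $b$ *alive* if $|y^{g,b}_j-A_j|\le2\Delta$ for each earlier nonempty hint $A_j$. For the true $g$, the true list $B$ is always alive.

The *guess* for $g$ is a point within $3\Delta$ of $y^{g,b}_t$ for more than half of the alive weight, or zero if there is no such point. The guess *misses* if it is more than $6\Delta$ from $U_t$. Let $q_t$ be the probability that the guess for the true $g$ misses, given $F_{t-1}$, $\sigma_t$, and $G^{s+1}_t$. It is a function of $(A_{<t},\sigma_t,G^{s+1}_t)$.

*The tracker.* Form $K$ guesses by substituting the rank-$(s+1)$ side branches at time $t$ for $Z^{s+1}_t$. The tentative estimate is a point within $6\Delta$ of more than half of these guesses, or zero if there is none.

Give a hint if $q_t\ge1/4$, or if the tentative estimate is more than $12\Delta$ from $U_t$. Let $\hat U_t$ be the hint if one is given, and the tentative estimate otherwise. This is a rank-$(s+2)$ tracker with tolerance $12\Delta=48D$.

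*Times with $q_t<1/4$.* A hint at such a time requires that at least half of the $K$ guesses miss. By (E) and Hoeffding's inequality, this has probability at most $e^{-K/8}\le\delta^2$.

*Times with $q_t\ge1/4$.* Suppose that the guess for the true $g$ misses at such a time. Then at most half of the alive weight lies within $3\Delta$ of $U_t$. Every list that survives the hint lies within $2\Delta+\delta\le3\Delta$ of $U_t$. So the alive weight drops by at least half.

Since $B$ stays alive, the number of these events is at most

$$\Big\lfloor\log_2\Big(\tfrac43(4\alpha)^{|B|}\Big)\Big\rfloor\le|B|\log_2(8\alpha).$$

The expected number of times with $q_t\ge1/4$ is at most four times the expected number of these events. It is therefore $O(w\ell)\,\mathbb E|B|=O(w\ell^3u_D)$. □

**Lemma B.7.** *The rank $s+2=r+O(w\ell^3/\eta)$ is $\Gamma/2$-good, and $V_{s+2,0}\le\Gamma/2$.*

*Proof.* The bounds on $V_{s+2,0}$ and $S_{s+2}$ follow from Lemma B.3.

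For $2\delta\le D\le1/64$, Lemmas B.4 and B.6 give a tracker with tolerance $64D$ and cost

$$O\big(\sqrt{w^3\ell^9\eta}\;\Gamma/D^2+T\delta^2\big)=O(\sqrt c\;\Gamma/D^2).$$

For small $c$, this is at most $\Gamma/(2(64D)^2)$.

At the remaining scales, which are at most $64\delta$, give a hint at every time. This costs $T\le\Gamma/(2(64\delta)^2)$. □

## C Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Start with rank one and $\Gamma=T$. Apply Lemma B.7 until $\Gamma\le\varepsilon^2$, which takes $O(\ell)$ applications. It follows that $V_{R,0}\le\varepsilon^2$ for some

$$R=O(w\ell^4/\eta)=O(w^4\ell^{13})$$

that depends only on $w,T,\varepsilon$. Thus, for every law of $\sigma_0$, some readout has mean squared error at most $\varepsilon^2$. Taking disjoint unions, this covers every finitely supported law on pairs consisting of an input and a simplex.

It remains to find one readout for all such pairs. The maps from label arrays to $\mathbb B$ form a convex set that is compact in the product topology. For a fixed pair, the mean squared error is convex and continuous in the map, since it involves only finitely many arrays.

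We use the minimax theorem (Sion, 1958): minimum and maximum commute for a continuous convex–concave function on a product of compact convex sets. It shows that any finite family of pairs has a common readout with mean squared error at most $\varepsilon^2$. By compactness, one readout works for all pairs.

Undoing the reduction to gain one and applying (3) completes the proof. □

*Proof of Theorem 4.2.* We show by induction that $r$ stages compute, at every simplex, the probability of each label array of a rank-$r$ branch or tree of length at most $T$.

Condition on the main walk. The side branches are then independent, so the probability is a constant times an entry of a vector (2). The constant is a product of the $p_a$. The gate at each position is the product of the probabilities of the side arrays prescribed there.

For $r=1$, all gates are identities. For $r>1$, the map of the preceding stage forms the required products. Earlier features are carried along by the words (2) of length zero.

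Consequently, $\mathbb Ef(\mathcal T_R(\sigma))$ is a linear function of the features of stage $R$. By Jensen's inequality, it is within $\varepsilon$ of $h^{(T)}(\sigma)$. □

## D Proof of Theorem 4.3

We use the familiar distinction between a sign that is decided early and one that is decided late, which underlies the hierarchy of Hoover & Keisler (1984). Iterating it hides a signal from $R$ stages but shrinks the signal to $2^{-R}$. A second coordinate then accumulates many copies of the signal.

**Two layered chains.** A *block* has the following layers, from top to bottom:

$$\{s^R\},\ \{m^R_+,m^R_0,m^R_-\},\ \{s^{R-1}_\pm\},\ \dots,\ \{m^1_+,m^1_0,m^1_-\},\ \{s^0_\pm\}.$$

Every state moves to a uniformly random successor, as follows.

- The state $m^j_\pm$ has the successor $s^{j-1}_\pm$, and $m^j_0$ has both $s^{j-1}_+$ and $s^{j-1}_-$.
- For $1\le j<R$, the state $s^j_+$ has the successors $m^j_+$ and $m^j_-$, and $s^j_-$ has the successor $m^j_0$.
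- In the *plus chain*, $s^R$ has the successors $m^R_+$ and $m^R_-$. In the *minus chain*, it has the successor $m^R_0$.
- Both states $s^0_\pm$ lead to the single state of the next layer.

Stack $N=\min\{\lfloor T/(2R+1)\rfloor,4^{R-1}\}$ blocks, followed by $T$ single-state layers. The states $s^0_\pm$ have feature $\pm1$. All other features are zero.

**The network.** Use the following message maps, composed with the projection onto $\mathbb B$.

| Step leaves | Message |
|---|---|
| a layer below the blocks | $(0,0)$ |
| $s^0_\pm$ | $(y_1,\pm\frac12)$ |
| the layer $m^j$ | $(y_1,y_2)$ |
| the layer $s^j$, $1\le j<R$ | $(y_1,\lvert y_2\rvert-2^{-j-1})$ |
| $s^R$ | $(\lvert y\rvert,0)$ |

All these maps are non-expansive. By induction on $j$, the second coordinate is $\pm2^{-j}$ at $m^j_\pm$ and zero at $m^j_0$. So each block adds $4^{-R}$ to the squared first coordinate in the plus chain, and nothing in the minus chain. The two outputs at the top are $(\sqrt N\,2^{-R},0)$ and $(0,0)$.

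Multiply the last message map by $\Lambda$ and project onto $\mathbb B$. The outputs now differ by $\min\{1,\Lambda\sqrt N\,2^{-R}\}$. We claim that this is at least $4\varepsilon$. This is clear if $N=4^{R-1}$. Otherwise $N\ge T/(6R)$, and the claim follows from

$$2^R\sqrt{6R}\le2^{3R}\le(T\Lambda/\varepsilon)^{1/3}\le\Lambda\sqrt T/(4\varepsilon).$$

**Realization by graphs.** Replace each state of the $j$th layer by $n^j$ vertices. Join its vertices to all vertices of its successors. Orient the edges downward and give them feature zero. The network uses only the upper neighborhoods of vertices.

By symmetry, all computed features are constant on the resulting classes of vertices and edges. As $n\to\infty$, the matrices $\mathbf P_\xi$ converge on these classes. Away from the last layer, the limiting moves are as follows.

- A vertex moves to a random successor, or to the edge leading to it.
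- An edge moves to one of its two endpoints, chosen uniformly, or to a random downward edge of its lower endpoint.

The remaining neighborhoods are trivial or empty. The walk can return from the last layer only to the preceding single-state layer, and it does so identically in both chains.

The network outputs converge to the values computed above. By continuity, the outputs of any fixed $R$-stage model also converge. It suffices to show that its two limits at the top agree.

**Indistinguishability.** We prove the following for $r=0,\dots,R$, in the limit.

> Features computed by $r$ stages agree on the simplex classes common to the two chains. On the part of a block from its top down to the layer $s^r$, they depend only on the layers that a simplex occupies, and not on the chain.

For $r=0$ there are no features. Suppose that the statement holds for $r-1$. An entry of (2) is the expectation of a function of the labels and gate values along a walk.

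Say that the walk *commits* in a block when its current vertex, or the upper endpoint of its current edge, first lies in the layer $s^{r-1}$. Until then, its labels and gates in that block depend only on its sequence of layers and move types. This sequence is independent of the choices of successors. A return from an edge to its upper endpoint simply discards the latest choice.

Two forward steps from any state of the layer $s^r$ reach $s^{r-1}_+$ and $s^{r-1}_-$ with equal probability, in either chain. Consider a walk that starts on a simplex lying at or above the layer $s^r$, or that enters the block from above. It therefore commits to a uniform sign, independently of its earlier observations.

From the commitment until the next block, the transitions, labels, and gates are the same in both chains. The same holds for the rest of the current block if the walk starts at any other common class. Applying these observations block by block proves the statement for the vectors (2). The map applied at each simplex preserves it.

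For $r=R$, the model has the same limit at the two top states, while the network limits differ by at least $4\varepsilon$. For large $n$, the model therefore errs by more than $\varepsilon$ on one of the two graphs. □
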